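# On the exceptional set of the lower order exact penalty function for inequality constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study problems with $n$ variables, $m$ inequality constraints $g(x)\leqslant u$ and data of class $C^k$, where $k\geqslant1$ is real. No constraint qualification is assumed. For all $n,m,k$ and every $v\in(0,1]$, we determine the largest possible Hausdorff dimension of the set of right-hand sides $u$ for which the penalty function of order $v$ fails to be exact at some local minimizer. We do the same for the right-hand sides at which exactness is lost at a prescribed order. This second dimension is a sawtooth function of the order, with jumps possible only at $1/k$ and at reciprocals of even integers. For each $n,m,k$, a single problem attains all the bounds. For coercive objectives, we deduce the largest possible dimension of the set on which the error estimate of the smoothed penalty problem fails.

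**Keywords** constrained nonlinear programming, exact penalty function, lower order penalty function, calmness, Morse–Sard theorem, Hausdorff dimension

**Mathematics Subject Classification** 90C30, 90C31, 28A78

## 0 Introduction

This paper concerns the family of problems

$$[P_u]\qquad \min f(x)\quad\text{s.t. } g_i(x)\leqslant u_i,\ \ i=1,\dots,m,\quad x\in R^n, \tag{0.1}$$

where $u\in R^m$, and $f$ and $g=(g_1,\dots,g_m)$ are of class $C^k$ for a real number $k\geqslant1$. This means that they have $\ell=\lfloor k\rfloor$ continuous derivatives and, if $k>\ell$, that the derivatives of order $\ell$ are locally Hölder continuous with exponent $k-\ell$. With $a^+=\max\{a,0\}$, the penalty function of order $v\in(0,1]$ is

$$\varphi_{q,v}(x)=f(x)+q\sum_{i=1}^m\big((g_i(x)-u_i)^+\big)^v,\qquad q>0. \tag{0.2}$$

The case $v=1$ goes back to Zangwill [1]. Orders $v<1$ are of interest because they can be exact when the order one is not, see [2-4]. Smoothing methods were given for $v=\frac12$ in [4,5], and for all $v\in(0,1)$ by Lian [6]. To compare the smoothed problem with the original one, [6, Corollary 1.1] assumes that there are finitely many global minimizers and that each satisfies the second order sufficient condition. Under these hypotheses the order one is already exact, so they do not show what is gained by lowering the order.

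Exactness is equivalent to a calmness property of the value function, see [7] for $v=1$ and [3,8,9] for lower orders. The question is how often this property fails. Clarke [10] proved that inequality constrained problems are calm for almost every $u$. Spingarn and Rockafellar [11] obtained stronger generic properties from Sard's theorem, and semi-algebraic versions are given in [12,13]. Lebesgue measure therefore does not distinguish one order from another, and we use Hausdorff dimension.

Two known results bear on this dimension. Federer's form of Sard's theorem [14, 3.4.3] gives the upper bound $m-1+n/k$, which ignores $v$. Buczolich and Seuret [15] showed that a continuous function monotone in $m$ variables has Hölder exponent $v$ on a set of dimension at most $m-1+v$. That estimate ignores $n$ and $k$. The smaller of the two numbers is in general not the answer.

The main contribution of this paper is the exact answer for all values of the parameters. For $h,v\in(0,1]$ put

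$$\beta(h)=\begin{cases}1,& h\leqslant 1/k,\\[1mm] \min\Big\{1,\ \max\Big\{\dfrac nk,\ \dfrac{n-1}{k+1-2\lfloor 1/(2h)\rfloor}\Big\}\Big\},& h>1/k,\end{cases}\qquad \sigma(v)=\max_{0<h\leqslant v}h\beta(h). \tag{0.3}$$

The function $\beta$ is a nonincreasing, left-continuous step function, so the maximum exists. We prove the following.

- The right-hand sides for which the order $v$ is not exact at some local minimizer form a set of dimension at most $m-1+\sigma(v)$.
- Those for which exactness at some local minimizer is lost precisely at the order $h$ form a set of dimension at most $m-1+h\beta(h)$.
- For each $n,m,k$, one problem with a coercive objective attains both bounds for all $v$ and $h$, even if only global minimizers are counted.

Equality constraints are not covered, since the proofs use the monotonicity of the value function.

The upper bounds use Yomdin's entropy version of Sard's theorem [16,17], and iterated Jacobian minors in the manner of Morse [18] and Boardman [19]. The main step is a dichotomy for degenerate minimizers. Either the objective can be decreased at a very small cost in feasibility, or the minimizers lie on a smooth enough manifold on which the objective is critical too. Minimality then makes the odd orders of contact negligible, which explains the even integer in (0.3). The extremal problem uses nested cutoff functions, in the spirit of Whitney's example [20].

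Section 1 defines the critical order and proves a covering lemma. Section 2 gives the upper bounds, and Section 3 constructs the extremal problem. Section 4 treats the smoothed penalty function, and Section 5 contains examples.

## 1 Critical order of the lower order penalty function

We write $\dim_H$ for Hausdorff dimension and $\dim_B$ for upper box dimension. We use the following facts from [21]: $\dim_H\leqslant\dim_B$, the countable stability of $\dim_H$, the mass distribution principle, and

$$\dim_H(Z\times O)=\dim_HZ+p\quad\text{for } Z\neq\emptyset \text{ and nonempty open } O\subset R^p. \tag{1.1}$$

Inequalities between vectors are componentwise, and $e=(1,\dots,1)$.

**Definition 1.1** *Let $x$ be a local minimizer of $[P_u]$. The order $v\in(0,1]$ is exact at $x$ if $x$ is a local minimizer of $\varphi_{q,v}$ for some $q>0$. The critical order $\kappa(x,u)$ is the supremum of the exact orders, and is $0$ if there are none.*

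If an order is exact at $x$, then so is every smaller order. For $v,h\in(0,1]$ define

$$\begin{aligned}E_v&=\{u\mid \text{the order } v \text{ is not exact at some local minimizer of }[P_u]\},\\ S_h&=\{u\mid [P_u]\text{ has a local minimizer } x \text{ at which the order } 1 \text{ is not exact and }\kappa(x,u)=h\}.\end{aligned}$$

For $h<1$ the condition on the order $1$ is automatic. Clearly $S_h\subset E_v$ when $h<v$.

Two reductions will be used for the upper bounds.

First, deleting the constraints that are inactive at $x$ changes neither the feasible set nor the penalty function near $x$. There are finitely many possible active sets, and $\beta$ does not depend on $m$. By (1.1), it is enough to consider minimizers at which all constraints are active, so that $u=g(x)$. If no constraint is active, every order is exact.

Second, if $u=g(x)$ and $Dg(x)$ has rank $m$, then the order $1$ is exact at $x$. Indeed, take the $g_i$ as some of the local coordinates. Replacing each $g_i$ by $\min\{g_i,u_i\}$ moves a point near $x$ to a feasible point near $x$, and changes $f$ by $O(\sum_i(g_i-u_i)^+)$.

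Now fix a closed ball $B$ and put $F=(g,f)$,

$$W(u)=\inf\{f(x)\mid x\in B,\ g(x)\leqslant u\},$$

$$K=\{x\in \operatorname{int}B\mid f(x)=W(g(x)),\ \operatorname{rank}Dg(x)<m\}.$$

Each $x\in K$ is a local minimizer of $[P_{g(x)}]$. Every minimizer that remains after the two reductions lies in $K$ for some ball with rational center and radius. Hence it suffices to work with one set $K$. Note that $W$ is nonincreasing and that $F(K)$ is a bounded subset of its graph.

**Definition 1.2** *A point $x\in K$ has a descent of order $j\geqslant1$ if there are $C>0$ and points $x_\delta$, defined for small $\delta>0$ and tending to $x$ as $\delta\to0$, such that*

$$f(x_\delta)=f(x)-\delta,\qquad g(x_\delta)\leqslant g(x)+C\delta^je.$$

**Lemma 1.1** *Let $x\in K$ and $u=g(x)$. If the order $v$ is not exact at $x$, then*

$$\limsup_{r\to0^+}\frac{W(u)-W(u+re)}{r^v}>0. \tag{1.2}$$

*If $x$ has a descent of order $j$, then (1.2) holds with $v=1/j$, and $\kappa(x,u)\leqslant1/j$.*

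**Proof** In the first case there are points $x^s\to x$ in $B$ with $\varphi_{1,v}(x^s)<f(x)$. They are infeasible, so the numbers $r_s=\max_i(g_i(x^s)-u_i)$ are positive and tend to $0$. Moreover,

$$W(u+r_se)\leqslant f(x^s)<W(u)-r_s^v.$$

In the second case $W(u+C\delta^je)\leqslant W(u)-\delta$, which gives (1.2) with $v=1/j$. If $v>1/j$ and $q>0$, then for small $\delta$

$$\varphi_{q,v}(x_\delta)\leqslant f(x)-\delta+qmC^v\delta^{jv}<f(x).\qquad\square$$

**Lemma 1.2** *Let $X\subset K$. Then $\dim_BF(X)\leqslant m$. If $\dim_BF(X)\leqslant m-1+b$ with $b\geqslant0$, and (1.2) holds for a given $v\in(0,1]$ at every $u\in g(X)$, then*

$$\dim_Hg(X)\leqslant m-1+vb.$$

**Proof** In $R^p$, call the sets $r(z+[0,1)^p)$, $z\in\mathbb Z^p$, the $r$-cells. The cells with indices in $z+\mathbb Ze$ form a diagonal. A cube of side $\delta$ meets $O((1+\delta/r)^{p-1})$ diagonals.

No point of the graph of $W$ is strictly larger than another in all $m+1$ coordinates. So $F(X)$ meets at most one cell of each diagonal in $R^{m+1}$, and hence $O(r^{-m})$ cells in all. This proves the first assertion.

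For the second, countable stability lets us assume that the upper limit in (1.2) exceeds $2c$ on $g(X)$, for a fixed $c\in(0,1)$. For $l\geqslant1$ let $r=2^{-l}$, $\delta=cr^v$ and

$$A_l=\{u\in g(X)\mid W(u+re)<W(u)-\delta\}.$$

Since $W$ is monotone, every point of $g(X)$ belongs to infinitely many $A_l$.

Fix $b'>b$ and cover $F(X)$ by $O(\delta^{-(m-1+b')})$ cubes of side $\delta$. Consider the points $u\in A_l$ for which $(u,W(u))$ lies in a given cube. No two of them satisfy $u'\geqslant u+re$, since this would give $W(u')<W(u)-\delta$. They therefore meet at most two $r$-cells of each diagonal in $R^m$, and $O(r^{(v-1)(m-1)})$ cells in all. Thus $A_l$ is covered by

$$O\big(r^{-v(m-1+b')}\,r^{(v-1)(m-1)}\big)=O\big(r^{-(m-1+vb')}\big)$$

cells of side $r$. For $s>m-1+vb'$, the $s$-th powers of the diameters of these cells have a finite sum over all $l$. Hence $g(X)$ has zero $s$-dimensional Hausdorff measure. Let $b'\to b$. $\square$

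## 2 Upper bounds for the exceptional sets

We use the following theorem of Yomdin [16], see also [17, Chapter 9]. For $s=1$ or $\nu=p$ it only says that a Lipschitz map does not increase box dimension.

**Lemma 2.1** *Let $\Phi$ be a $C^s$ map, $s\geqslant1$ real, from an open subset of $R^p$ to a Euclidean space. Let $Q$ be a compact subset of its domain, and let $0\leqslant\nu\leqslant p$ be an integer. Then*

$$\dim_B\Phi(\{x\in Q\mid \operatorname{rank}D\Phi(x)\leqslant\nu\})\leqslant\nu+\frac{p-\nu}{s}.$$

This will handle the points of $K$ where $\operatorname{rank}DF\leqslant m-1$. At any other point of $K$ we have $\operatorname{rank}Dg=m-1$ and $\operatorname{rank}DF=m$. After renumbering the constraints, there are $C^k$ coordinates

$$(w,t,y)\in R^{m-1}\times R\times R^{n-m},\qquad w=(g_1,\dots,g_{m-1}),\quad t=-f$$

near such a point. Write $z=(t,y)$, and write $G$ for $g_m$ in these coordinates, so that $F=(w,G,-t)$. We choose the chart inside $\operatorname{int}B$ and identify it with a bounded open box $U$ on which $G$ is Lipschitz. Countably many such charts cover the points in question. Since $\operatorname{rank}Dg<m$ on $K$,

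$$\nabla_zG=0\quad\text{on }K\cap U. \tag{2.1}$$

Define finite families $\mathcal H_1\subset\dots\subset\mathcal H_\ell$ of functions on $U$ as follows. The family $\mathcal H_1$ consists of the components of $\nabla_zG$. For $i<\ell$, obtain $\mathcal H_{i+1}$ by adding to $\mathcal H_i$ all minors, with both signs, of the matrix with rows $\nabla_z\psi$, $\psi\in\mathcal H_i$. The members of $\mathcal H_i$ are of class $C^{k-i}$. For $x\in K\cap U$ let

$$\begin{aligned}\mathcal Z_i(x)&=\{\psi\in\mathcal H_i\mid\psi(x)=0\},&& 1\leqslant i\leqslant\ell,\\ T_i(x)&=\{\xi\in R\times R^{n-m}\mid \nabla_z\psi(x)^{\mathrm T}\xi=0\text{ for all }\psi\in\mathcal Z_i(x)\},&& 1\leqslant i<\ell.\end{aligned}$$

By (2.1), $\mathcal Z_1(x)=\mathcal H_1$.

**Definition 2.1** *The type of $x\in K\cap U$ is the least $i<\ell$ such that every vector in $T_i(x)$ has zero $t$-component. If there is no such $i$, the type is $\ell$.*

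The next two lemmas show that a large type gives a descent of high order, while a small type gives a small image.

**Lemma 2.2** *Let $x=(w,t,y)\in K\cap U$ have type $i$, and put $j=i+1$. There is a $C^1$ curve $\gamma(\delta)=(w,t+\delta,y(\delta))$, defined for small $|\delta|$, such that $\gamma(0)=x$ and, for some $c\in R$,*

$$G(\gamma(\delta))-G(x)=\begin{cases}O(|\delta|^k),& j\geqslant k,\\ c\,\delta^j+O(|\delta|^{\min\{j+1,k\}}),& j<k.\end{cases} \tag{2.2}$$

**Proof** Write $\mathcal Z_s=\mathcal Z_s(x)$. These families are nested. Hence we can choose a list $\psi_1,\psi_2,\dots$ with the following property. For each $s<i$, its first $r_s$ members belong to $\mathcal Z_s$, and their $z$-gradients at $x$ form a basis of the span of $\{\nabla_z\psi(x)\mid\psi\in\mathcal Z_s\}$. The list ends with $\psi_{r_{i-1}}$, and it is empty if $i=1$.

If the list is empty, take $y(\delta)=y$. Otherwise, note that $T_{i-1}(x)$ contains a vector with nonzero $t$-component. So the $t$-column of the Jacobian of the list at $x$ is a combination of the $y$-columns, and the $y$-gradients are linearly independent. The implicit function theorem gives a curve $\gamma$ of the stated form, of class $C^{k-i+1}$, along which every function in the list vanishes.

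Let $s<i$, $\psi\in\mathcal Z_s$ and $r=r_s$. Choose $r$ coordinates $z_J$ such that $\Delta=\det\partial(\psi_1,\dots,\psi_r)/\partial z_J$ is nonzero at $x$, with $\Delta=1$ if $r=0$. For each coordinate $z_a$ put

$$\chi_a=\det\frac{\partial(\psi_1,\dots,\psi_r,\psi)}{\partial(z_J,z_a)}.$$

This determinant vanishes at $x$ by the choice of the list. So it is identically zero or belongs to $\mathcal Z_{s+1}$. Let $\gamma_a$ be the $z_a$-component of $\gamma$. By linearity, $\sum_a\gamma_a'\,\chi_a(\gamma)$ is the determinant whose last column is $(0,\dots,0,(\psi\circ\gamma)')^{\mathrm T}$. This gives the first of the identities

$$(\psi\circ\gamma)'=\sum_a\frac{\gamma_a'}{\Delta(\gamma)}\,\chi_a(\gamma),\qquad (G\circ\gamma)'=\sum_a\gamma_a'\,\frac{\partial G}{\partial z_a}(\gamma), \tag{2.3}$$

and the second is the chain rule. The coefficients $\gamma_a'$ and $\gamma_a'/\Delta(\gamma)$ are continuous, and they are $C^1$ if $i<\ell$.

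If $i=\ell$, every member of $\mathcal Z_\ell$ is $O(|\delta|^{k-\ell})$ along $\gamma$. Integrating (2.3) for $s=\ell-1,\dots,1$ and then for $G$ gives $G(\gamma(\delta))-G(x)=O(|\delta|^k)$.

If $i<\ell$, put $\theta=\min\{1,k-j\}\geqslant0$. Along $\gamma$, every member of $\mathcal Z_i$ has the form $c\delta^p+O(|\delta|^{p+\theta})$ with $p=1$. Multiplication by a $C^1$ function preserves this form, and integration raises $p$ by one. After $i$ integrations we obtain $G(\gamma(\delta))-G(x)=c\delta^j+O(|\delta|^{j+\theta})$. This gives (2.2) both for $j<k$ and for $j=k$. $\square$

**Lemma 2.3** *The points of type $i<\ell$ in $K\cap U$ form a countable union of sets $X$ with*

$$\dim_BF(X)\leqslant m-1+\frac{n-m}{k-i}.$$

**Proof** Divide these points into finitely many classes according to the family $\mathcal Z_\ell(x)$. On one class $Y$, the family $\mathcal Z_i$ is fixed. The rank $r$ of its $z$-gradients is also fixed, because the relevant minors belong to $\mathcal H_{i+1}\subset\mathcal H_\ell$. By Definition 2.1, $r\geqslant1$.

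Given $x\in Y$, choose $r$ members of $\mathcal Z_i$ whose $z$-gradients are independent near $x$. Their common zeros near $x$ form a $C^{k-i}$ manifold $M$ of dimension $n-r$, which contains all points $x'\in Y$ near $x$.

At such a point $x'$, the tangent vectors of $M$ with zero $w$-component form the space $\{0\}\times T_i(x')$, of dimension $n-m+1-r$. On this space $dw=0$, $dt=0$ by Definition 2.1, and $dG=0$ by (2.1). Hence $F|_M$ has rank at most $m-1$ at $x'$.

Apply Lemma 2.1 in a parametrization of $M$, with $p=n-r\leqslant n-1$, $\nu=m-1$ and $s=k-i$. This gives the bound on a neighborhood of $x$ in $Y$. Countably many such neighborhoods cover $Y$. $\square$

**Lemma 2.4** *Let $j$ be odd with $3\leqslant j<k$. Let $X$ be the set of points of type $j-1$ in $K\cap U$ for which (2.2) holds with $c>0$. Then $\dim_Hg(X)\leqslant m-1$.*

**Proof** Let $L>0$ be a Lipschitz constant of $G$, and fix $\eta\in(0,\frac16)$. The set $X$ is a countable union of sets $Y$, each with constants $c,\delta_0>0$ that have the following two properties. The $t$-coordinates of $Y$ lie in an interval of length $\delta_0$. For $x\in Y$ and $|\delta|\leqslant\delta_0$, the curve $\gamma_x$ of Lemma 2.2 is defined, lies in $U$, and satisfies

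$$G(\gamma_x(\delta))\leqslant G(x)+c\delta^j+\eta c|\delta|^j.$$

Take $x=(w,t,y)$ and $x'=(w',t',y')$ in $Y$. Since $x'\in K$, we have $G(w',t'',y'')>G(x')$ at all points of $U$ with $t''>t'$. By continuity, $G(w',t',y'')\geqslant G(x')$ for all $y''$. Choosing $y''$ to be the $y$-component of $\gamma_x(t'-t)$, we get

$$G(x')\leqslant G(x)+c(t'-t)^j+\eta c|t'-t|^j+L\|w'-w\|.$$

Exchange $x$ and $x'$. Because $j$ is odd, the two inequalities together say that

$$|G(x')-G(x)-c(t'-t)^j|\leqslant\eta c|t'-t|^j+L\|w'-w\|. \tag{2.4}$$

Put $\delta_l=(3\eta)^l\delta_0$ and $r_l=\eta c\delta_l^j/(3L)$. Fix $l$. Consider the points of $Y$ whose $w$-components lie in a given set of diameter at most $r_l$, and let $T$ be the set of their $t$-coordinates.

Suppose that three points of $T$ have consecutive distances $a,b\geqslant0$ with $a+b\geqslant\delta_l$. Since $a^j+b^j\leqslant(a^2+b^2)(a+b)^{j-2}$, applying (2.4) to the three pairs gives

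$$2ab(a+b)^{j-2}\leqslant(a+b)^j-a^j-b^j\leqslant2\eta(a+b)^j+3Lr_l/c\leqslant3\eta(a+b)^j.$$

It follows that $\min\{a,b\}\leqslant3\eta(a+b)$. So any subset of $T$ of diameter $D>\delta_l$ lies in two intervals of length $3\eta D$, one at each end. By induction on $s\leqslant l$, the set $T$ is covered by at most $2^s$ intervals of length $\delta_s$.

Over each of the intervals of length $\delta_l$, the values of $G$ at the points considered differ by $O(r_l)$, by (2.4). Thus $g(Y)$ is covered by $O(2^lr_l^{-(m-1)})$ sets of diameter $O(r_l)$, with constants independent of $l$. Hence

$$\dim_Hg(Y)\leqslant m-1+\frac{\log2}{j\log(1/(3\eta))}.$$

The same bound holds for $g(X)$. Let $\eta\to0$. $\square$

**Theorem 2.1** *Let $f:R^n\to R$ and $g:R^n\to R^m$ be of class $C^k$, $k\geqslant1$. Then for all $h,v\in(0,1]$,*

$$\dim_HS_h\leqslant m-1+h\beta(h),\qquad \dim_HE_v\leqslant m-1+\sigma(v). \tag{2.5}$$

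**Proof** By Section 1, it suffices to bound the contribution of one set $K$. If $m>n$, then $\dim_Hg(K)\leqslant n\leqslant m-1$. So let $m\leqslant n$.

We claim that $K$ is the union of a set $K_0$ with $\dim_Hg(K_0)\leqslant m-1$ and countably many sets $X$ of the following kind. To each $X$ belongs a number $J\geqslant1$ such that

$$\dim_BF(X)\leqslant m-1+\beta(1/J), \tag{2.6}$$

and, if $J>1$, every point of $X$ has a descent of order $J$. In checking (2.6) we may always use the bound $\dim_BF(X)\leqslant m$ of Lemma 1.2.

For the points with $\operatorname{rank}DF\leqslant m-1$, take $J=1$. Then (2.6) follows from Lemma 2.1, since $\beta(1)=\min\{1,n/k\}$.

The other points lie in countably many charts $U$. In one chart, consider the points of type $j-1$, and fix a curve as in Lemma 2.2 for each of them. There are four cases.

1. If $j\geqslant k$, take $J=k$. The descent is given by (2.2), and $\beta(1/k)=1$.
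2. If $j<k$ is even, take $J=j$. The descent is given by (2.2), and Lemma 2.3 gives countably many sets satisfying (2.6).
3. If $j<k$ is odd and $c\leqslant0$, take $J=\min\{j+1,k\}$. The descent is again given by (2.2). If $J=k$, then (2.6) is automatic. Otherwise $J=j+1<k$ is even, and (2.6) follows from Lemma 2.3 because $\frac{n-m}{k+1-j}\leqslant\frac{n-1}{k+1-J}$.
4. If $j<k$ is odd and $c>0$, put the point in $K_0$. Lemma 2.4 bounds $\dim_Hg(K_0)$.

This proves the claim. Now fix one of the sets $X$.

Consider the points of $X$ at which the order $1$ is not exact and the critical order is $h$. If there are any, then $h\leqslant1/J$ by Lemma 1.1, so $\beta(1/J)\leqslant\beta(h)$. At these points (1.2) holds for every $v\in(h,1]$, and for $v=1$ if $h=1$. By Lemma 1.2, their image under $g$ has dimension at most $m-1+v\beta(h)$ for each such $v$. The first inequality follows.

Next consider the points of $X$ at which the order $v$ is not exact, and put $h=\min\{v,1/J\}$. By Lemma 1.1, they satisfy (1.2) with exponent $h$. By Lemma 1.2, their image has dimension at most

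$$m-1+h\beta(1/J)\leqslant m-1+h\beta(h)\leqslant m-1+\sigma(v).\qquad\square$$

## 3 An extremal problem

Let $E_v^*\subset E_v$ and $S_h^*\subset S_h$ be defined like $E_v$ and $S_h$, but using only global minimizers. Consider the following finitely many pairs $(j,b)$:

- (A) $j=1$ and $b=\min\{1,n/k\}$;
- (B) $j$ even, $2\leqslant j<k$, and $b=\min\{1,(n-1)/(k+1-j)\}$, provided that $n\geqslant2$;
- (C) $j=k$ and $b=1$.

By (0.3), $\beta(h)$ is the largest $b$ among the pairs with $j\leqslant1/h$. We construct one block for each pair and then join the blocks.

Fix a pair. Let $\Omega$ be the set of binary sequences $\omega=(\omega_1,\omega_2,\dots)$, with the product topology and the lexicographic order. Define

$$a_l=2^{-l/b}\,l^{-2k-2},\qquad p_l(\omega)=j+\sum_{i\geqslant1,\ i^2<l}\frac{\omega_{i^2}}{i},\qquad c_l(\omega)=\frac1{2l^2}\Big(\frac{a_l}{2l}\Big)^{p_l(\omega)},$$

$$t_\omega=\sum_{l\geqslant1}\omega_la_l,\qquad u_\omega=\sum_{l\geqslant1}\omega_lc_l(\omega).$$

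The digits in square positions will select the critical order. Note that $c_l(\omega)$ depends only on the first $l-1$ digits. In these formulas, a finite word $\alpha$ stands for the sequence $\alpha000\cdots$.

Since $p_l\geqslant1$ is nondecreasing in $l$, we have

$$\frac{c_{l+1}(\omega)}{c_l(\omega)}\leqslant\frac{a_{l+1}}{a_l}\leqslant\frac{l}{2(l+1)}. \tag{3.1}$$

So in either sequence, the terms after the $l$-th sum to at most $l/(l+1)$ times the $l$-th term. If $\omega<\omega'$ first differ in position $l$, it follows that

$$t_{\omega'}-t_\omega\geqslant\frac{a_l}{2l},\qquad \frac{c_l(\omega)}{2l}\leqslant u_{\omega'}-u_\omega\leqslant2c_l(\omega)\leqslant(t_{\omega'}-t_\omega)^j. \tag{3.2}$$

**Lemma 3.1** *For each pair there are $C^k$ functions $\hat f,\hat g:R^n\to R$ and a continuous map $\omega\mapsto x_\omega$ such that, for all $\omega\in\Omega$, we have $\hat f(x_\omega)=-t_\omega$, $\hat g(x_\omega)=u_\omega$, and*

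$$\hat f(x)<-t_\omega\ \Longrightarrow\ \hat g(x)>u_\omega. \tag{3.3}$$

**Proof** We start with two tools.

*A smoothness test.* Suppose that the $l$-th term of a uniformly convergent series of smooth functions has derivatives of order $s$ bounded by $O(A_lH_l^s)$ for $1\leqslant s\leqslant\ell+1$, where $H_l\geqslant1$. Then its derivatives of orders $1,\dots,\ell$, and the Hölder seminorm with exponent $k-\ell$ of those of order $\ell$, are $O(A_lH_l^k)$. So the sum is of class $C^k$ provided that

$$A_lH_l^k=O(l^{-2}). \tag{3.4}$$

*Nested boxes.* For $d\geqslant1$ put $\rho_l=2^{-l/d}$ and $Q_\emptyset=[0,1]^d$. Given $Q_\alpha$ for a word of length $l-1$, bisect it across the coordinate with index congruent to $l$ modulo $d$. Shrink each half about its center by the factor $1-(l+1)^{-2}$, and call the results $Q_{\alpha0}$ and $Q_{\alpha1}$.

The product of all these factors is $\frac12$, so the boxes of level $l$ have sides comparable to $\rho_l$. For each word $\alpha$ of length $l\geqslant1$, choose a smooth $\zeta_\alpha:R^d\to[0,1]$ that equals $1$ on $Q_\alpha$, is supported in the interior of the corresponding half, and has derivatives of order $s$ bounded by $O((l^2/\rho_l)^s)$. Words of equal length give disjoint supports. Let $y_\omega$ be the common point of the boxes along $\omega$.

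*Case (A).* Take $d=n$, $x_\omega=y_\omega$, and

$$\hat f=-\sum_{l\geqslant1}\sum_{|\alpha|=l-1}a_l\,\zeta_{\alpha1},\qquad \hat g=\sum_{l\geqslant1}\sum_{|\alpha|=l-1}c_l(\alpha)\,\zeta_{\alpha1}.$$

Since $c_l\leqslant a_l\leqslant\rho_l^k\,l^{-2k-2}$, condition (3.4) holds with $A_l=a_l$ and $H_l=l^2/\rho_l$. The values at $x_\omega$ are as required.

At any point $x$, the pair $(-\hat f(x),\hat g(x))$ equals either some $(t_{\omega'},u_{\omega'})$ or

$$(t_\alpha+\theta a_l,\ u_\alpha+\theta c_l(\alpha)),\qquad |\alpha|=l-1,\quad 0<\theta<1.$$

In the first case (3.3) follows from (3.2). In the second, suppose that $t_\omega<t_\alpha+\theta a_l$. If $\omega\leqslant\alpha$, then $u_\omega\leqslant u_\alpha<\hat g(x)$. Otherwise $\omega$ begins with $\alpha0$. By (3.1), the ratio $c_s(\omega)/a_s$ is nonincreasing in $s$, so

$$u_\omega-u_\alpha\leqslant\frac{c_l(\alpha)}{a_l}(t_\omega-t_\alpha)<\theta c_l(\alpha).$$

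This proves (3.3).

*Case (B).* Take $d=n-1$, $x=(t,y)$, $x_\omega=(t_\omega,y_\omega)$ and $\hat f=-t$. Here

$$a_l\leqslant\rho_l^{k+1-j}\,l^{-2k-2}\leqslant\rho_l. \tag{3.5}$$

Put $r_l=2\sum_{s>l}\rho_s=O(\rho_l)$. For $|\alpha|=l\geqslant1$, choose a smooth $\xi_\alpha:R\to[0,1]$ that equals $1$ for $|t-t_\alpha|\leqslant r_l$, vanishes for $|t-t_\alpha|\geqslant r_l+\rho_l$, and has derivatives of order $s$ bounded by $O(\rho_l^{-s})$. Let $\chi_\alpha(t,y)=\xi_\alpha(t)\zeta_\alpha(y)$ and $\chi_\emptyset=1$.

Write $\alpha^-$ for $\alpha$ without its last digit. Since $r_l+\rho_l+a_l\leqslant r_{l-1}$, we have $\chi_{\alpha^-}=1$ on the support of $\chi_\alpha$. Also $\chi_\alpha(x_\omega)=1$ whenever $\omega$ begins with $\alpha$. Define

$$P_\omega(t)=u_\omega+(t-t_\omega)^j,\qquad \hat g=P_\emptyset+\sum_{l\geqslant1}\sum_{|\alpha|=l}\chi_\alpha\,(P_\alpha-P_{\alpha^-}).$$

We have $c_l\leqslant a_l^j\leqslant a_l\rho_l^{j-1}$. So on the support of $\chi_\alpha$, the derivative of order $s\geqslant0$ of $P_\alpha-P_{\alpha^-}$ is $O(a_l\rho_l^{j-1-s})$. By (3.5), condition (3.4) holds with $A_l=a_l\rho_l^{j-1}$ and $H_l=l^2/\rho_l$.

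The series telescopes. At each point, $\hat g$ is either some $P_{\omega'}(t)$ or a convex combination of $P_\alpha(t)$ and $P_{\alpha^-}(t)$, and $\hat g(x_\omega)=P_\omega(t_\omega)=u_\omega$. For (3.3) it therefore suffices to show that $P_{\omega'}(t)>u_\omega$ for all $\omega'$ and all $t>t_\omega$. If $\omega'>\omega$, then $P_{\omega'}(t)\geqslant u_{\omega'}>u_\omega$, because $j$ is even. If $\omega'\leqslant\omega$, then (3.2) gives

$$P_{\omega'}(t)>u_{\omega'}+(t_\omega-t_{\omega'})^j\geqslant u_\omega.$$

*Case (C).* Let $t$ be the first coordinate of $x$, and take $x_\omega=(t_\omega,0,\dots,0)$ and $\hat f=-t$. The compact sets $\{t_\omega\}$ and $\{u_\omega\}$ have Lebesgue measure zero, since each is covered by $2^l$ intervals of length $a_l$.

For $|\alpha|=l-1$, the sequences $\alpha0111\cdots$ and $\alpha1000\cdots$ bound a gap $(\tau_\alpha,\tau_\alpha+\lambda_\alpha)$ of the first set, and a gap of length $\mu_\alpha$ of the second. All bounded gaps arise in this way. By (3.2), $\lambda_\alpha\geqslant a_l/(2l)$ and $0<\mu_\alpha\leqslant l^{-2}(a_l/(2l))^k$.

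Let $\Theta$ be smooth, equal to $0$ on $(-\infty,0]$, equal to $1$ on $[1,\infty)$, and strictly increasing on $[0,1]$. Put

$$\hat g(x)=\Theta(t-t_{111\cdots})+\sum_{l\geqslant1}\sum_{|\alpha|=l-1}\mu_\alpha\,\Theta\Big(\frac{t-\tau_\alpha}{\lambda_\alpha}\Big).$$

The gaps are disjoint, so (3.4) holds with $H_l=2l/a_l$ and $A_l=l^{-2}H_l^{-k}$. The value $\hat g(x_\omega)$ is the total length of the gaps in $[0,u_\omega]$, which is $u_\omega$. If $t>t_\omega$, then $(t_\omega,t)$ meets a gap or extends beyond $t_{111\cdots}$, so $\hat g(x)>u_\omega$. $\square$

**Theorem 3.1** *For all integers $n,m\geqslant1$ and every real $k\geqslant1$, there are $C^k$ functions $f:R^n\to R$ and $g:R^n\to R^m$, with $f(x)\to+\infty$ as $\|x\|\to\infty$, such that for all $h,v\in(0,1]$*

$$\dim_HS_h^*=\dim_HS_h=m-1+h\beta(h),\qquad \dim_HE_v^*=\dim_HE_v=m-1+\sigma(v).$$

**Proof** By Theorem 2.1, only lower bounds for the starred sets are needed. Since $S_h^*\subset E_v^*$ for $h<v$ and $\beta$ is left-continuous, it is enough to treat $S_h^*$. It is also enough to treat $m=1$. For larger $m$, add the constraint functions $g_i\equiv0$, $i\geqslant2$, take $u_i>0$, and use (1.1).

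*Step 1: joining the blocks.* Number the blocks of Lemma 3.1 as $(\hat f_s,\hat g_s)$, $s=1,\dots,N$. Translate them so that their sets $\{x_\omega\}$ lie in disjoint open balls $B_s$. Choose $M$ with $|\hat f_s|,|\hat g_s|<M$ on $B_s$ for all $s$. Take smooth $\pi_s,\tilde\pi_s:R^n\to[0,1]$ supported in $B_s$, with $\pi_s=1$ at the points $x_\omega$ of block $s$ and $\tilde\pi_s=1$ on the support of $\pi_s$. Set

$$f=\sum_s\tilde\pi_s(\hat f_s-2sM)+\Big(1-\sum_s\tilde\pi_s\Big)\|x\|^2,$$

$$g=\sum_s\pi_s(\hat g_s+2sM)+\Big(1-\sum_s\pi_s\Big)(2N+1)M.$$

Let $x_\omega$ belong to block $s$, and let $u=g(x_\omega)=u_\omega+2sM$. If $g(x)\leqslant u$, then $\pi_{s'}(x)>0$ for some $s'$. In that case

$$g(x)\geqslant\hat g_{s'}(x)+2s'M,\qquad f(x)=\hat f_{s'}(x)-2s'M.$$

The first relation forces $s'\leqslant s$. If $s'<s$, the second gives $f(x)>f(x_\omega)$. If $s'=s$, then (3.3) gives $f(x)\geqslant f(x_\omega)$. So $x_\omega$ is a global minimizer of $[P_u]$, and the optimal value function $V$ satisfies

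$$V(u_\omega+2sM)=-t_\omega-2sM. \tag{3.6}$$

*Step 2: a set of dimension $h\beta(h)$.* Given $h$, take a block $s$ whose pair satisfies $j\leqslant1/h$ and $b=\beta(h)$. Every nonnegative number is the sum of a subseries of the harmonic series. So we can fix the digits in square positions in such a way that $p_l\to1/h$. Then $c_l$ does not depend on the remaining digits, and

$$a_l=2^{-(1+o(1))l/b},\qquad c_l=2^{-(1+o(1))l/(hb)}. \tag{3.7}$$

Choose the remaining digits independently and uniformly at random. Let $l_1<l_2<\cdots$ be the nonsquare positions that carry the digit $0$. By the strong law of large numbers, with probability one this sequence is infinite and $l_{i+1}/l_i\to1$. Let $\Omega_h$ be the set of such $\omega$.

By (3.2), the number $u_\omega$ lies in a given interval of length less than $c_l/(2l)$ with probability at most $2^{-l+\sqrt l}$. By (3.7) and the mass distribution principle,

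$$\dim_H\{u_\omega\mid\omega\in\Omega_h\}\geqslant hb.$$

*Step 3: the critical order.* Let $\omega\in\Omega_h$ and $u=u_\omega+2sM$. It remains to show that $u\in S_h^*$. Changing the digit in position $l_i$ to $1$ gives points $x^i\to x_\omega$ with

$$f(x^i)=f(x_\omega)-a_{l_i},\qquad g(x^i)=u+c_{l_i}.$$

If $v>h$ or $v=1$, then $vp_l\geqslant1$ for large $l$, and so $c_l^v\leqslant a_l/(2l)$. For any $q$ we get $\varphi_{q,v}(x^i)<f(x_\omega)$ for large $i$. Thus the order $v$ is not exact at $x_\omega$.

If $v<h$, then (3.7) and $l_{i+1}/l_i\to1$ give $a_{l_i}\leqslant c_{l_{i+1}}^v$ for large $i$. For $c_{l_{i+1}}<r\leqslant c_{l_i}$, monotonicity and (3.6) yield

$$V(u+r)\geqslant V(u+c_{l_i})=V(u)-a_{l_i}\geqslant V(u)-r^v.$$

For $x$ near $x_\omega$, take $r=(g(x)-u)^+$. Since $f(x)\geqslant V(u+r)$, we obtain $\varphi_{1,v}(x)\geqslant f(x_\omega)$. Thus the order $v$ is exact at $x_\omega$.

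Hence $\kappa(x_\omega,u)=h$ and the order $1$ is not exact, so $u\in S_h^*$. $\square$

## 4 Error estimates for the smoothed penalty function

For $v\in(0,1)$ and $\varepsilon>0$, Lian [6] uses the function $\varphi_{q,\varepsilon,v}(x)=f(x)+q\sum_{i}p_{\varepsilon,v}(g_i(x)-u_i)$, where

$$p_{\varepsilon,v}(s)=\begin{cases}0,&s<0,\\ \frac{2v-1}{(v+2)\varepsilon^2}s^{v+2},&0\leqslant s<\varepsilon,\\ s^v+\varepsilon s^{v-1}-\frac5{v+2}\varepsilon^v,&s\geqslant\varepsilon.\end{cases}$$

By [6, Theorem 1.1],

$$0\leqslant\varphi_{q,v}(x)-\varphi_{q,\varepsilon,v}(x)\leqslant\frac5{v+2}mq\varepsilon^v\quad\text{for all }x. \tag{4.1}$$

When $f$ is coercive and $[P_u]$ is feasible, let $V(u)$ be its optimal value and put

$$\Gamma(q,\varepsilon)=V(u)-\min_x\varphi_{q,\varepsilon,v}(x).$$

**Theorem 4.1** *Let $f,g$ be of class $C^k$, $k\geqslant1$, let $f(x)\to+\infty$ as $\|x\|\to\infty$, and let $v\in(0,1)$. Consider the right-hand sides $u$ for which $[P_u]$ is feasible.*

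*(i) For every such $u$ outside a set of Hausdorff dimension at most $m-1+\sigma(v)$, there is $q^*$ such that*

$$0\leqslant\Gamma(q,\varepsilon)\leqslant\frac5{v+2}mq\varepsilon^v\quad\text{for all }q\geqslant q^*,\ \varepsilon>0.$$

*(ii) Let $a>0$. For every such $u$ outside a set of Hausdorff dimension at most $m-1+\sigma\big(\frac{av}{1+a}\big)$,*

$$\Gamma\big(q,\,q^{-(1+a)/v}\big)=O(q^{-a})\quad\text{as }q\to\infty.$$

*For the problem of Theorem 3.1, the sets on which these conclusions fail have exactly the stated dimensions.*

**Proof** Put $\Gamma_v(q)=V(u)-\min\varphi_{q,v}$ and $D(r)=V(u)-V(u+re)$. The function $\Gamma_v$ is nonnegative and nonincreasing, and $D$ is nonnegative and bounded on $[0,\infty)$. We have

$$\sup_{r\geqslant0}\big(D(r)-mqr^v\big)\leqslant\Gamma_v(q)\leqslant\sup_{r\geqslant0}\big(D(r)-qr^v\big). \tag{4.2}$$

For the left inequality, evaluate $\varphi_{q,v}$ at a solution of $[P_{u+re}]$. For the right one, use $\varphi_{q,v}(x)\geqslant V(u+re)+qr^v$ with $r=\max_i(g_i(x)-u_i)^+$.

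We claim that, for every order $v$,

$$u\notin E_v^*\iff\Gamma_v(q)=0\text{ for large }q\iff D(r)=O(r^v)\text{ as }r\to0^+. \tag{4.3}$$

The second equivalence follows from (4.2) and the boundedness of $D$. If $\Gamma_v(q)=0$, then every global minimizer of $[P_u]$ minimizes $\varphi_{q,v}$, so $u\notin E_v^*$. Conversely, suppose that $\varphi_{q,v}(x_q)<V(u)$ for $q=1,2,\dots$. By coercivity, the points $x_q$ have a cluster point. It is a global minimizer of $[P_u]$ at which the order $v$ is not exact. This proves (4.3).

By (4.1),

$$\Gamma_v(q)\leqslant\Gamma(q,\varepsilon)\leqslant\Gamma_v(q)+\frac5{v+2}mq\varepsilon^v.$$

So the conclusion of (i) holds if and only if $\Gamma_v(q)=0$ for large $q$, that is, if and only if $u\notin E_v^*$.

Likewise, the conclusion of (ii) holds if and only if $\Gamma_v(q)=O(q^{-a})$. Put $h=av/(1+a)$, so that $a=h/(v-h)$. If $D(r)=O(r^h)$, the right inequality in (4.2) gives $\Gamma_v(q)=O(q^{-a})$. If $\Gamma_v(q)=O(q^{-a})$, the left inequality with $q=r^{h-v}$ gives $D(r)=O(r^h)$. By (4.3), the conclusion of (ii) holds if and only if $u\notin E_h^*$.

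Theorems 2.1 and 3.1 now give all the assertions. $\square$

**Remark** Part (i) is the estimate of [6, Corollary 1.1], obtained outside the exceptional set with no second order condition and no finiteness of the solution set.

## 5 Examples

**Example 5.1** Let $k=2$, the class considered in [6]. If $n\geqslant2$, then $\beta\equiv1$, and the largest possible dimension of $E_v$ is $m-1+v$. For the orders $\frac13,\frac12,\frac23$ tested in [6], these dimensions are $m-\frac23$, $m-\frac12$ and $m-\frac13$. For the $l_1$ penalty function the dimension can equal $m$. If $n=1$, then $\sigma(v)=\min\{v,\frac12\}$.

**Example 5.2** Let $n=5$ and $k=8$. Formula (0.3) gives Table 1.

Table 1 The functions $\beta$ and $\sigma$ for $n=5$, $k=8$

| $v$ | $(0,\frac16]$ | $(\frac16,\frac5{24}]$ | $(\frac5{24},\frac14]$ | $(\frac14,\frac8{25}]$ | $(\frac8{25},1]$ |
|---|---|---|---|---|---|
| $\beta(v)$ | $1$ | $\frac45$ | $\frac45$ | $\frac58$ | $\frac58$ |
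| $\sigma(v)$ | $v$ | $\frac16$ | $\frac45v$ | $\frac15$ | $\frac58v$ |

For $v=\frac12$ the largest possible dimension of $E_v$ is $m-1+\frac5{16}$. The two estimates recalled in the introduction give $m-1+\frac58$ and $m-1+\frac12$. The function $h\beta(h)$ jumps down after $h=\frac16$ and after $h=\frac14$, and each jump produces an interval on which $\sigma$ is constant. Thus lowering the order from $\frac8{25}$ to $\frac14$ does not reduce the worst-case dimension, while lowering it just below $\frac14$ does.

## References

[1] Zangwill W I. Non-linear programming via penalty functions [J]. *Management Science*, 1967, **13**: 344-358.

[2] Luo Z Q, Pang J S, Ralph D. Mathematical Programs with Equilibrium Constraints [M]. Cambridge: Cambridge University Press, 1996.

[3] Rubinov A M, Yang X Q, Bagirov A M. Penalty functions with a small penalty parameter [J]. *Optimization Methods and Software*, 2002, **17**: 931-964.

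[4] Wu Z Y, Bai F S, Yang X Q, et al. An exact lower order penalty function and its smoothing in nonlinear programming [J]. *Optimization*, 2004, **53**: 51-68.

[5] Meng Z Q, Dang C Y, Yang X Q. On the smoothing of the square-root exact penalty function for inequality constrained optimization [J]. *Computational Optimization and Applications*, 2006, **35**: 375-398.

[6] Lian S J. On the smoothing of the lower order exact penalty function for inequality constrained optimization [J]. *Operations Research Transactions*, 2012, **16**(2).

[7] Burke J V. Calmness and exact penalization [J]. *SIAM Journal on Control and Optimization*, 1991, **29**: 493-497.

[8] Bai F S, Wu Z Y, Zhu D L. Lower order calmness and exact penalty function [J]. *Optimization Methods and Software*, 2006, **21**: 515-525.

[9] Dolgopolik M V. A unifying theory of exactness of linear penalty functions [J]. *Optimization*, 2016, **65**: 1167-1202.

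[10] Clarke F H. A new approach to Lagrange multipliers [J]. *Mathematics of Operations Research*, 1976, **1**: 165-174.

[11] Spingarn J E, Rockafellar R T. The generic nature of optimality conditions in nonlinear programming [J]. *Mathematics of Operations Research*, 1979, **4**: 425-430.

[12] Drusvyatskiy D, Ioffe A D, Lewis A S. Generic minimizing behavior in semialgebraic optimization [J]. *SIAM Journal on Optimization*, 2016, **26**: 513-534.

[13] Bolte J, Hochart A, Pauwels E. Qualification conditions in semialgebraic programming [J]. *SIAM Journal on Optimization*, 2018, **28**: 1867-1891.

[14] Federer H. Geometric Measure Theory [M]. New York: Springer-Verlag, 1969.

[15] Buczolich Z, Seuret S. Multifractal spectrum and generic properties of functions monotone in several variables [J]. *Journal of Mathematical Analysis and Applications*, 2011, **382**: 110-126.

[16] Yomdin Y. The geometry of critical and near-critical values of differentiable mappings [J]. *Mathematische Annalen*, 1983, **264**: 495-515.

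[17] Yomdin Y, Comte G. Tame Geometry with Application in Smooth Analysis [M]. Lecture Notes in Mathematics 1834. Berlin: Springer-Verlag, 2004.

[18] Morse A P. The behavior of a function on its critical set [J]. *Annals of Mathematics*, 1939, **40**: 62-70.

[19] Boardman J M. Singularities of differentiable maps [J]. *Publications Mathématiques de l'IHÉS*, 1967, **33**: 21-57.

[20] Whitney H. A function not constant on a connected set of critical points [J]. *Duke Mathematical Journal*, 1935, **1**: 514-517.

[21] Falconer K. Fractal Geometry: Mathematical Foundations and Applications [M]. 2nd ed. Chichester: Wiley, 2003.
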